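# Teleporting into the past: Markov chain Monte Carlo with zero asymptotic variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every geometrically ergodic Markov chain sampler on a standard Borel space can be rearranged so as to beat the Monte Carlo rate. The new sampler calls the update function of the original one once per output. It teleports to states visited earlier, and it takes its random digits from auxiliary Gaussian Metropolis chains. It is a time-homogeneous Markov chain on an extended space, with an invariant law having the target as a marginal. Its unweighted averages have mean squared error $o(1/n)$ for every bounded measurable function, and for unbounded ones under a drift or spectral gap condition. No density, continuity, contraction or knowledge of the mixing rate is needed. For smooth chains the root mean squared error is $1/n$ up to logarithms, in every dimension. Examples include Gibbs samplers, the Langevin algorithm without convexity, and a random-walk sampler with an accept–reject step.

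## 1. Introduction

In this work we ask how much an arbitrary Markov chain Monte Carlo (MCMC) sampler can gain from teleportation. Let $P$ be a Markov kernel on a standard Borel space $(\mathsf E,\mathcal E)$ with invariant probability measure $\pi$. We are given $P$ through a measurable *update function* $\varphi:\mathsf E\times[0,1]^s\to\mathsf E$, meaning that $\varphi(x,U)\sim P(x,\cdot)$ when $U$ is uniform. A program that uses an unbounded number of uniforms also has this form, since the digits of one uniform can be split into infinitely many.

The Kick-Kac teleportation process of Douc, Durmus, Enfroy and Olsson [1] modifies such a chain by two devices. The walker may resume from a state stored in the past, and an auxiliary Markov chain stays frozen until it is consulted. Kac's formula shows that the target is preserved. Modifications of this kind aim at a smaller constant in the usual mean squared error of order $1/n$. We show that the same two devices, used at every scale, can remove that constant. We construct a sequence $(Y_t)_{t\ge1}$, with one call to $\varphi$ per term, such that

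$$
\lim_{n\to\infty} n\,\mathbb E\Big[\Big(\frac1n\sum_{t=1}^n f(Y_t)-\pi(f)\Big)^2\Big]=0. \tag{1.1}
$$

The sequence does not depend on $f$. The only requirement on $P$ is geometric ergodicity.

The idea is as follows. The error of an ergodic average is essentially a sum of martingale increments, one per step. To make these cancel, steps taken from similar states should use complementary random numbers. However, feeding dependent numbers to a single trajectory generally changes its invariant law [2]. We therefore arrange the steps in *levels* and give each level its own generator. The walker descends through the levels, teleports to a state stored at a higher level, and descends again. A line of descent consults each generator only once, so it is an exact copy of the original chain. Across different lines, a generator is free to create strong negative correlations. We call the result the *balanced teleportation* (BT) process.

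Several families of methods aim at rates faster than Monte Carlo, and we mention only the closest. For integration over a cube, scrambled nets are unbiased and have variance $o(1/n)$ for every square-integrable function [3]. A first family transfers this idea to MCMC by driving one trajectory with a completely uniformly distributed sequence. Consistency is known under regularity conditions [4, 5]. Faster rates have been obtained for contracting chains [6, 7], and as an existence statement when the driver can steer the chain between arbitrary states [8]. A second family uses the history of the walk. Rotor walks [9] and self-repellent walks [10] work on discrete spaces, while the score-repellent sampler [11] works in continuous spaces and acts on the part of $f$ that is correlated with the score. A third family reweights the output, using the target density and smoothness assumptions [12, 13].

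The closest relatives of our construction are array-RQMC [14] and sequential quasi-Monte Carlo [15], which also correlate different copies of a chain at the same step. They do so by sorting the copies, and their theory concerns a fixed number of steps under regularity conditions. To our knowledge, (1.1) was not known for general chains. Nor was a constructive rate close to $1/n$ for smooth, non-contracting chains in arbitrary dimension.

Our generator builds on online discrepancy theory [16]. Liu, Sah and Sawhney [17] introduced a lazy walk that preserves a Gaussian law and is rerun on the vectors it skips. A Metropolis filter is used for a related purpose in [18]. Adding a private coordinate to each vector is an idea from [19], and dyadic boxes are balanced for quadrature in [20]. The guarantees of this kind that we need require vectors chosen independently of the balancing walk. This fails along a Markov trajectory, and teleportation restores it.

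In the present paper we

- construct the BT process and show that it introduces no bias;
- prove a finite-sample variance inequality, and deduce (1.1) for every geometrically ergodic chain;
- obtain a root mean squared error of order $1/n$ up to logarithms for smooth chains, which is the best possible order for unweighted averages;
- apply these results to Gibbs, Langevin and Metropolis–Hastings samplers.

### Outline of the paper and the results

Section 2 constructs the generator (Theorem 2.1). Section 3 defines the BT process and identifies its marginals and an invariant law (Propositions 3.1 and 3.2). It then proves the variance inequality (Theorem 3.3) and the main result (Theorem 3.5). Section 4 gives rates for smooth chains on a cube (Theorem 4.2), for smooth chains on $\mathbb R^d$ (Theorem 4.3), and for accept–reject samplers (Theorem 4.6). Cost is measured in calls to $\varphi$ throughout. The remaining arithmetic and the limits of the method are discussed in Section 5. Two technical lemmas are proved in Appendix A.

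## 2. Balanced signs from Gaussian reservoirs

Let $\ell^2$ be the space of square-summable families over a fixed, enumerated, countable index set. Let $\gamma$ be the law of a family of independent standard Gaussian variables over that set. For $W\sim\gamma$ and $v\in\ell^2$, the series $\langle W,v\rangle$ converges almost surely and has law $\mathrm N(0,\|v\|^2)$.

A *cascade* is a sequence $(W^r)_{r\ge0}$ of *reservoirs*, which are initially independent with law $\gamma$. It receives a vector $v$ with $\|v\|\le1$ and returns a sign. The reservoirs keep their values between calls.

> **Algorithm 1: $\mathrm{Sign}(v)$**
>
> For $r=0,1,2,\dots$:
> 1. Draw a fair sign $\eta$ and $\zeta\sim\mathrm N(0,1)$, independently of the past.
> 2. With probability $1\wedge\exp\{-\eta(\langle W^r,v\rangle+\zeta)-(1+\|v\|^2)/2\}$, set $W^r\leftarrow W^r+\eta v$, return $\eta$ and stop.

**Theorem 2.1.** *Submit deterministic vectors $v_1,\dots,v_N$ of norm at most one to a cascade, and let $\varepsilon_1,\dots,\varepsilon_N$ be the answers.*

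*(i) Each call takes at most $5/2$ trials on average, and each $\varepsilon_n$ is a fair sign.*

*(ii) After the $N$ calls, the reservoirs are again independent with law $\gamma$.*

*(iii) For all real $a_1,\dots,a_N$ and all $\theta\in\ell^2$,*

$$
\mathbb E\Big[\Big(\sum_{n=1}^N\varepsilon_na_n\Big)^2\Big]\le 10\Big\{(2+\log N)\|\theta\|^2+\sum_{n=1}^N\big(a_n-\langle\theta,v_n\rangle\big)^2\Big\}. \tag{2.1}
$$

The algorithm knows neither $(a_n)$ nor $\theta$. Taking $\theta=0$ shows that the signs are never much worse than independent ones. Any part of $a_n$ that is linear in $v_n$ contributes only logarithmically.

We first treat a single reservoir.

**Lemma 2.2.** *Starting from $W_0\sim\gamma$, apply one trial of Algorithm 1 to this reservoir for each of $v_1,\dots,v_N$. Let $\delta_n$ be the proposed sign if trial $n$ is accepted, and $0$ otherwise. Then $W_N\sim\gamma$, $\mathbb E[\delta_n]=0$, $\mathbb P(\delta_n=0)\le3/5$, and*

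$$
\mathbb E\Big[\Big(\sum_n\delta_na_n\Big)^2\Big]\le4\Big\{\|\theta\|^2+\sum_n(a_n-\langle\theta,v_n\rangle)^2\Big\}.
$$

*Proof.* Append the variables $\zeta_n$ to the reservoir, by setting
$$
\tilde W_0=(W_0,\zeta_1,\dots,\zeta_N),\qquad \tilde v_n=(v_n,e_n),\qquad \tilde W_n=\tilde W_{n-1}+\delta_n\tilde v_n,
$$
where $(e_n)$ is the standard basis of $\mathbb R^N$. The $n$th appended coordinate is untouched before trial $n$. Hence $\langle\tilde W_{n-1},\tilde v_n\rangle=\langle W_{n-1},v_n\rangle+\zeta_n$.

Suppose that $\tilde W_{n-1}$ is standard Gaussian, and put $c=\|\tilde v_n\|\in[1,\sqrt2]$. The variable $Z=\langle\tilde W_{n-1},\tilde v_n\rangle/c$ is standard normal and independent of $\tilde W_{n-1}-Z\tilde v_n/c$. The trial leaves the latter unchanged. It moves $Z$ to $Z+\eta c$ with probability $1\wedge e^{-\eta cZ-c^2/2}$, which is a Metropolis step for $\mathrm N(0,1)$. By induction, every $\tilde W_n$ is standard Gaussian.

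The rejection probability is the total variation distance between $\mathrm N(0,1)$ and $\mathrm N(c,1)$. This equals $\mathbb P(|Z|\le c/2)\le0.4\sqrt2<3/5$. Negating $\tilde W_0$ and all proposed signs negates every $\delta_n$, so $\mathbb E[\delta_n]=0$.

Finally, let $\tilde\theta=(\theta,(a_n-\langle\theta,v_n\rangle)_{n\le N})$. Then $\langle\tilde\theta,\tilde v_n\rangle=a_n$, and therefore
$$
\sum_n\delta_na_n=\langle\tilde W_N,\tilde\theta\rangle-\langle\tilde W_0,\tilde\theta\rangle .
$$
Both terms on the right have $L^2$ norm $\|\tilde\theta\|$. ∎

*Proof of Theorem 2.1.* Let $\mathsf R_r$ be the set of calls that reach reservoir $r$. It is determined by the initial values and auxiliary variables of reservoirs $0,\dots,r-1$. Conditionally on these, Lemma 2.2 applies to reservoir $r$ and the vectors $(v_n)_{n\in\mathsf R_r}$. This gives (ii) and $\mathbb P(n\in\mathsf R_r)\le(3/5)^r$.

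Let $\delta^r_n$ be the outcome at reservoir $r$, with $\delta_n^r=0$ for $n\notin\mathsf R_r$. Then $\varepsilon_n=\sum_r\delta_n^r$, where the terms are centered and exactly one is nonzero. This proves (i).

The sums $\sum_n\delta_n^ra_n$, $r\ge0$, are martingale differences. The left side of (2.1) is thus at most
$$
4\sum_{r\ge0}\Big\{\big(1\wedge N(3/5)^r\big)\|\theta\|^2+(3/5)^r\sum_n(a_n-\langle\theta,v_n\rangle)^2\Big\}.
$$
Since $\sum_r 1\wedge N(3/5)^r\le2\log N+7/2$, we obtain (2.1). ∎

## 3. The balanced teleportation process

### 3.1. The process and its invariant law

Index the binary digits of $u\in[0,1]^s$ by $\mathsf B=\{1,\dots,s\}\times\{1,2,\dots\}$, ordered lexicographically, and write
$$
u_i=\sum_{l\ge1}2^{-l}\,\frac{1+\varepsilon_{(i,l)}}2 .
$$
When digit $b$ is requested in a step from $x$, the available information is the *context* $c_b=(x,(\varepsilon_{b'})_{b'<b})$. We fix measurable *feature maps* $\psi_b$ from contexts to the unit ball of $\ell^2$. They are arbitrary until Section 3.3.

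Fix any integer $T\ge1$, and put $L_h=Th(h+1)/2$. The *height* of level $k\ge0$ is the integer $h(k)$ such that $L_{h(k)}\le k<L_{h(k)+1}$. The *depth* of sweep $\sigma\ge1$ is $\kappa_\sigma=L_{h+1}$, where $2^h$ is the largest power of two dividing $\sigma$. Thus $k<\kappa_\sigma$ if and only if $2^{h(k)}$ divides $\sigma$. We have

$$
\sum_{k\ge0}2^{-h(k)}=4T,\qquad h(k)-h(k-a)\le1+\sqrt{2a}\quad(0\le a\le k). \tag{3.1}
$$

For the inequality, note that if the heights differ by $q\ge1$, then $q-1$ complete height classes lie between the two levels. Hence $a\ge(q-1)^2/2$.

> **Algorithm 2: The BT process**
>
> **Initialization.** Draw $X_0\sim\xi$ and set $x_k\leftarrow X_0$ for all $k\ge0$. Attach an independent cascade to each pair $(k,b)$.
>
> For $\sigma=1,2,\dots$, and for $k=\kappa_\sigma-1,\dots,0$:
> 1. For $b\in\mathsf B$ in increasing order, obtain $\varepsilon_b$ by submitting $\psi_b(x_{k+1},(\varepsilon_{b'})_{b'<b})$ to cascade $(k,b)$.
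> 2. Form $u$ from these digits, set $x_k\leftarrow\varphi(x_{k+1},u)$, and output $x_k$.

Sweep $\sigma$ begins by teleporting to the stored state $x_{\kappa_\sigma}$. Section 5 gives a version in which each step involves finitely many digits and features.

Let $Y_t$ be the $t$th output, and write $Y_t=\varphi(Y_t^-,U_t)$. The *parent* of a step at level $k$ is the most recent step at level $k+1$. If there is none, we call the step *initial*, and then $Y_t^-=X_0$. The initial steps are the first steps of sweeps $1,2,4,\dots$ The steps thus form a deterministic forest. Let $m(t)$ be the number of ancestors of $t$, counting $t$ itself.

Order the pairs $(k,b)$ by decreasing $k$, and then by increasing $b$. Let $\mathcal G_{k,b}$ be generated by $X_0$ and by the initial values and auxiliary variables of all cascades preceding $(k,b)$. Note that this filtration does not follow the order of execution.

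**Proposition 3.1.** *The contexts of all requests ever made to cascade $(k,b)$ are $\mathcal G_{k,b}$-measurable, and Theorem 2.1 applies to this cascade conditionally on $\mathcal G_{k,b}$. Along every line of descent, the outputs form a Markov chain with kernel $P$ started from $X_0$. In particular,*
$$
(Y_t^-,U_t)\sim\xi P^{m(t)-1}\otimes\mathrm{Leb}.
$$
*If $\xi=\pi$, then every $Y_t$ has law $\pi$.*

*Proof.* Consider any finite number of steps, so that finitely many levels are involved. The context of digit $b$ in a step at level $k$ depends on the output of its parent and on earlier digits of the same step. These are supplied by cascades preceding $(k,b)$. The answers of a cascade depend only on its requests and its own randomness. The measurability claim follows by induction along the well-ordering of the pairs. The randomness of cascade $(k,b)$ is independent of $\mathcal G_{k,b}$, so Theorem 2.1 applies conditionally.

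The digits on one line of descent come from distinct cascades. Each is fair given the corresponding $\mathcal G_{k,b}$, which contains $X_0$ and all earlier digits of that line. They are therefore independent fair signs, independent of $X_0$. ∎

The state of Algorithm 2 after a step is $(\sigma,k,(x_l)_{l\ge k},\mathbf W)$, where $\mathbf W$ collects the reservoirs. It evolves as a time-homogeneous Markov chain. To exhibit an invariant law, let $\sigma$ range over the $2$-adic integers other than $0,-1,-2,\dots$, equipped with Haar measure $\mathrm d\sigma$.

Let $\Lambda_k$ be the following law of $((x_l)_{l\ge k},\mathbf W)$. Run one stationary line of descent through the levels $\dots,k+1,k$ with fresh cascades, and record its states and the reservoirs after use. Give the levels below $k$ fresh cascades. This law exists by Kolmogorov's extension theorem, because a step with fresh cascades has kernel $P$ and $\pi P=\pi$.

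**Proposition 3.2.** *Give $(\sigma,k)$ the law $(4T)^{-1}\mathbf 1\{0\le k<\kappa_\sigma\}\,\mathrm d\sigma$, and give the other coordinates the conditional law $\Lambda_k$. The resulting probability measure is invariant, and under it the output $x_k$ has law $\pi$.*

*Proof.* The map $\sigma\mapsto\sigma+1$ preserves Haar measure. The stated law of $(\sigma,k)$ is the Kac measure of the tower over this map with return time $\kappa_\sigma$, normalized by (3.1). It is therefore invariant.

Executing level $k-1$ takes $\Lambda_k$ to $\Lambda_{k-1}$ by definition. It remains to check that forgetting $x_0,\dots,x_{\kappa-1}$ takes $\Lambda_0$ to $\Lambda_\kappa$. By Theorem 2.1(ii), a used cascade has its initial law conditionally on all preceding cascades and on $(x_l)_{l\ge\kappa}$. The cascades below level $\kappa$ are thus independent, have their initial law, and are independent of the remaining coordinates. ∎

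### 3.2. A variance inequality

For a function $G$ on $\mathsf E\times[0,1]^s$, put
$$
\|G\|_\xi^2=\sup_{m\ge0}\iint G(x,u)^2\,\xi P^m(\mathrm dx)\,\mathrm du,\qquad \Delta_bG(c_b)=\mathbb E[\varepsilon_bG(x,U)\mid c_b],
$$
where the expectation is over independent fair digits. Revealing digit $b$ changes the conditional mean of $G$ by $\varepsilon_b\Delta_bG$. Applying martingale convergence to each coordinate of $u$ in turn gives the orthogonal expansion

$$
G(x,U)-\int G(x,u)\,\mathrm du=\sum_{b\in\mathsf B}\varepsilon_b\,\Delta_bG(c_b). \tag{3.2}
$$

We measure how well the features explain these coefficients by

$$
\mathsf K(G,N)=\inf_{(\theta_b)}\Big\{(2+\log N)\sum_b\|\theta_b\|^2+N\,\Big\|\Big(\sum_b(\Delta_bG-\langle\theta_b,\psi_b\rangle)^2\Big)^{1/2}\Big\|_\xi^2\Big\} \tag{3.3}
$$

for $N\ge1$, with $\mathsf K(G,0)=0$. This is nondecreasing in $N$. Taking $\theta_b=0$ gives $\mathsf K(G,N)\le N\|G\|_\xi^2$.

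Let $f$ be $\pi$-integrable, and write $\bar f=f-\pi(f)$ and $S_n=\sum_{t\le n}\bar f(Y_t)$.

**(A1)** There exist $M<\infty$ and $\rho\in(0,1)$ such that $\|(P^a\bar f)\circ\varphi\|_\xi\le M\rho^a$ for all $a\ge0$.

The algorithm does not use $M$ or $\rho$. Define

$$
H_k=\sum_{a=0}^k2^{h(k)-h(k-a)}P^a\bar f,\qquad G_k=H_k\circ\varphi,\qquad A=M\sum_{a\ge0}2^{1+\sqrt{2a}}\rho^a<\infty. \tag{3.4}
$$

By (3.1), $\|G_k\|_\xi\le A$. More generally, the $H_k$ are uniformly bounded in any norm in which $P^a\bar f$ decays geometrically.

**Theorem 3.3.** *Assume (A1). Let $N_k$ be the number of steps at level $k$ among the first $n$. Then $N_k\le n2^{-h(k)}$, at most $T(2+\log_2n)^2/2$ of the $N_k$ are nonzero, and*

$$
\mathbb E[S_n^2]\le20\sum_{k\ge0}\mathsf K(G_k,N_k)+2TA^2(2+\log_2n)^2. \tag{3.5}
$$

*Proof.* At most $n$ sweeps have begun, and level $k$ is used in those divisible by $2^{h(k)}$. This proves the claims about $N_k$. It also shows that there are at most $1+\log_2n$ initial steps.

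For $t\le n$, let $n_t(a)$ be the number of descendants of $t$ that lie $a$ generations below it and occur among the first $n$ steps. Put $H^t=\sum_{a\ge0}n_t(a)P^a\bar f$, with $n_t(0)=1$.

Suppose that $t$ is at level $k$ in sweep $\sigma$. Its descendants are the steps at lower levels in the sweeps $\sigma,\dots,\sigma+2^{h(k)}-1$. Hence $n_t(a)\le2^{h(k)-h(k-a)}$ for $a\le k$, with equality once level $k$ has been used again. It follows that $\|H^t\circ\varphi\|_\xi\le A$, and that $H^t=H_k$ for every step at level $k$ except possibly the last.

We have $H^t=\bar f+\sum_{t'}PH^{t'}$, where the sum is over the children $t'\le n$ of $t$. Evaluating at $Y_t$ and summing gives
$$
S_n=\sum_{t\text{ initial}}PH^t(X_0)+\sum_kM_k,\qquad M_k=\sum_{t\text{ at level }k}\{H^t(Y_t)-PH^t(Y_t^-)\},
$$
with all sums restricted to $t\le n$. The first term has $L^2$ norm at most $(1+\log_2n)A$.

By Proposition 3.1 we may apply (3.2) to each step. With $\varepsilon_{t,b}$ and $c_{t,b}$ denoting its digits and contexts,
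$$
H^t(Y_t)-PH^t(Y_t^-)=\sum_b\varepsilon_{t,b}\,\Delta_b(H^t\circ\varphi)(c_{t,b})\quad\text{in }L^2 .
$$
A term belonging to cascade $(k,b)$ is centered given $\mathcal G_{k,b}$. Every term belonging to a preceding cascade is $\mathcal G_{k,b}$-measurable. Terms of different cascades are therefore orthogonal, even when they come from different steps. They are also orthogonal to functions of $X_0$. Consequently,
$$
\mathbb E[S_n^2]\le(1+\log_2n)^2A^2+\sum_k\mathbb E[M_k^2].
$$

Let $M_k'$ be $M_k$ without its last step. Then $\mathbb E[M_k^2]\le2\mathbb E[M_k'^2]+2A^2$, and
$$
\mathbb E[M_k'^2]=\sum_b\mathbb E\Big[\Big(\sum_t\varepsilon_{t,b}\,\Delta_bG_k(c_{t,b})\Big)^2\Big],
$$
where $t$ runs over the first $N_k-1$ steps at level $k$. Apply (2.1) conditionally on $\mathcal G_{k,b}$, with $v_t=\psi_b(c_{t,b})$, $a_t=\Delta_bG_k(c_{t,b})$ and a deterministic $\theta_b$. Sum over $b$ and use the law of $(Y_t^-,U_t)$ from Proposition 3.1. This yields $\mathbb E[M_k'^2]\le10\,\mathsf K(G_k,N_k)$. Summing over the levels in use proves (3.5). ∎

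### 3.3. Zero asymptotic variance

We now choose features that work for every chain. Fix a measurable injection $\chi:\mathsf E\to[0,1]^d$. Every standard Borel space admits one, even with $d=1$, and any such injection generates $\mathcal E$ [21, Section 15]. Put $D=d+s$ and $z=(\chi(x),u)$. We regard functions on $[0,1]^D$ as functions of $(x,u)$ through $z$.

For $j\in\{0,1,\dots\}^D$, a *box of shape $j$* is a product of dyadic intervals of lengths $2^{-j_1},\dots,2^{-j_D}$. The boxes of a given shape partition the cube. Set
$$
w_j^2=\prod_{i=1}^D\frac1{(j_i+1)(j_i+2)},\qquad\text{so that}\qquad\sum_jw_j^2=1 .
$$
The *dyadic features* have one coordinate for each box. For a box $I$ of shape $j$, this coordinate of $\psi_b$ is $w_j\mathbf 1_I(z)$ if the definition of $I$ involves only $x$ and digits preceding $b$. Otherwise it is zero. Thus $\|\psi_b\|\le1$.

Let $E^i_l$ be the operator that averages coordinate $i$ over dyadic intervals of length $2^{-l}$, with $E^i_{-1}=0$. For an integrable function $g$ on the cube, define
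$$
g_j=\prod_{i=1}^D(E^i_{j_i}-E^i_{j_i-1})\,g,\qquad g^{(p)}=\sum_{j\in\{0,\dots,p\}^D}g_j,
$$
$$
[g]_p^2=\sum_{j\in\{0,\dots,p\}^D}w_j^{-2}\sum_{I\text{ of shape }j}g_j(I)^2 .
$$
Here $g_j(I)$ is the constant value of $g_j$ on $I$. The function $g^{(p)}$ is the average of $g$ over dyadic cubes of side $2^{-p}$.

**Lemma 3.4.** *With the dyadic features, for all $G$, $g$, $p$ and $N\ge1$,*
$$
\mathsf K(G,N)\le(2+\log N)[g]_p^2+N\|G-g^{(p)}\|_\xi^2 .
$$

The proof is given in Appendix A.1. We can now state the main result.

**Theorem 3.5.** *Run the BT process with the dyadic features, any measurable update function $\varphi$ and any $T\ge1$. Suppose that one of the following holds for some $C<\infty$ and $\lambda\in(0,1)$.*

*(a) There is a function $V\ge1$ with $\pi(V)+\xi(V)<\infty$ such that $|P^aF-\pi(F)|\le C\lambda^aV$ for all $a\ge0$ and all measurable $F$ with $|F|\le V$. Moreover, $f^2/V$ is bounded.*

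*(b) We have $\xi\le C\pi$ and $\|P^a\bar f\|_{L^2(\pi)}\le C\lambda^a$ for all $a\ge0$.*

*Then (1.1) holds.*

Condition (a) is the usual drift form of geometric ergodicity. It covers every bounded measurable $f$ and every starting point at which $V$ is finite. Condition (b) covers every $f\in L^2(\pi)$ when $P$ has an absolute spectral gap.

*Proof.* We first check (A1), and find a finite measure $\nu$ such that
$$
\xi P^m\le\nu\ \text{ for all }m,\qquad G_k\in L^2(\nu\otimes\mathrm{Leb})\ \text{ for all }k .
$$
In case (b), both follow on taking $\nu=C\pi$.

In case (a), we may assume that $f^2\le V$. The Cauchy–Schwarz inequality for the measure $|P^a(x,\cdot)-\pi|$ gives $(P^a\bar f)^2\le2C\lambda^aV$. Since $\sup_m\xi P^m(V)<\infty$, this implies (A1). Take
$$
\nu=\pi+\sum_{m\ge0}|\xi P^m-\pi| .
$$
Then $\xi P^m\le\nu$ and $\nu(V)<\infty$. Both $H_k^2/V$ and $PV/V$ are bounded, so $G_k\in L^2(\nu\otimes\mathrm{Leb})$.

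Fix $k$ and $\epsilon>0$. The dyadic partitions generate the $\sigma$-field of $\mathsf E\times[0,1]^s$. Hence there are $p$ and a step function $g=g^{(p)}$ such that
$$
\|G_k-g\|_\xi^2\le\|G_k-g\|^2_{L^2(\nu\otimes\mathrm{Leb})}\le\epsilon .
$$
Lemma 3.4 gives $\limsup_n\mathsf K(G_k,n)/n\le\epsilon$. As $\epsilon$ is arbitrary and $N_k\le n$, we have $\mathsf K(G_k,N_k)/n\to0$ for each $k$.

Moreover, $\mathsf K(G_k,N_k)/n\le A^22^{-h(k)}$, which is summable by (3.1). Dominated convergence in (3.5) gives $\mathbb E[S_n^2]/n\to0$. ∎

## 4. Rates of convergence

### 4.1. Smooth update functions

The same algorithm exploits smoothness when it is present. For $\mathsf S\subset\{1,\dots,D\}$, let $\partial^{\mathsf S}$ denote one differentiation in each coordinate of $\mathsf S$. The empty set is allowed. The next lemma is proved in Appendix A.2.

**Lemma 4.1.** *If $g\in C^D([0,1]^D)$, then for every $p$,*
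$$
[g]_p^2\le16^D\max_{\mathsf S}\|\partial^{\mathsf S}g\|_\infty^2\qquad\text{and}\qquad[g]_p^2\le(p+2)^{3D}\max_{\mathsf S}\|\partial^{\mathsf S}g\|_{L^1}^2 .
$$
*If $D\ge2$, $|g|\le B$ and $g$ is $B$-Lipschitz for the maximum norm, then*
$$
\|g-g^{(p)}\|_\infty\le B2^{-p}\qquad\text{and}\qquad[g]_p^2\le4B^2(p+2)^{2D+1}2^{p(D-2)} .
$$

**Theorem 4.2.** *Let $\mathsf E=[0,1]^d$, and use the dyadic features with $\chi$ the identity. Suppose that the functions $(P^a\bar f)\circ\varphi$ are of class $C^D$, and that for some $M<\infty$ and $\rho\in(0,1)$,*
$$
\max_{\mathsf S}\|\partial^{\mathsf S}((P^a\bar f)\circ\varphi)\|_\infty\le M\rho^a\qquad(a\ge0).
$$
*Then, for every initial law and every $n$, with $A$ as in (3.4),*
$$
\Big\|\frac1n\sum_{t=1}^nf(Y_t)-\pi(f)\Big\|_{L^2}\le4^{D+1}A\sqrt T\ \frac{(2+\log_2n)^{3/2}}n .
$$

Neither the power of $n$ nor the power of the logarithm depends on the dimension.

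*Proof.* Assumption (A1) holds, and $\max_{\mathsf S}\|\partial^{\mathsf S}G_k\|_\infty\le A$. Apply Lemmas 3.4 and 4.1 with $g=G_k$, and let $p\to\infty$. Since $g^{(p)}\to g$ uniformly, we get $\mathsf K(G_k,N)\le(2+\log N)16^DA^2$. Theorem 3.3 then gives $\mathbb E[S_n^2]\le11\cdot16^DTA^2(2+\log_2n)^3$. ∎

We next consider unbounded spaces. Let $\Phi$ be the standard normal distribution function, applied coordinatewise.

**Theorem 4.3.** *Let $\mathsf E=\mathbb R^d$ and $\varphi(x,u)=F(x,\Phi^{-1}(u))$. Use the dyadic features with $\chi=\Phi$. Suppose that $\sup_m\int e^{c|x|}\,\xi P^m(\mathrm dx)<\infty$ for some $c>0$. Suppose also that the functions $(P^a\bar f)\circ F$ are of class $C^D$, and that for some $M,q\ge0$ and $\rho\in(0,1)$,*
$$
\max_{\mathsf S}|\partial^{\mathsf S}((P^a\bar f)\circ F)(y)|\le M\rho^a(1+|y|)^q\qquad(a\ge0,\ y\in\mathbb R^D).
$$
*Then the root mean squared error is $O((\log n)^{C}/n)$, where $C$ depends only on $D$ and $q$.*

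*Proof.* Assumption (A1) follows from the case $\mathsf S=\emptyset$. Fix a smooth $\vartheta:\mathbb R^D\to[0,1]$ that equals one on $[-1,1]^D$ and vanishes outside $[-2,2]^D$. For $R\ge1$, define $g$ on the cube by
$$
g(\Phi(y))=\vartheta(y/R)\,H_k(F(y)),
$$
and by zero on the boundary. All constants below are uniform in $k$.

The exponential moment bound allows us to choose $R=O(\log n)$ so that $\|G_k-g\|_\xi^2\le1/n$. Changing variables in the coordinates of $\mathsf S$ gives $\|\partial^{\mathsf S}g\|_{L^1}=O(R^{q+D})$. The Lipschitz constant of $g$ is $O(R^qe^{2R^2})$. We can thus choose $p=O(\log^2n)$ so that $\|g-g^{(p)}\|_\infty^2\le1/n$.

Lemmas 3.4 and 4.1 now give $\mathsf K(G_k,n)=O(p^{3D}R^{2(q+D)}\log n)$, and Theorem 3.3 concludes the proof. ∎

### 4.2. Revisiting the Gibbs sampler and the Langevin algorithm

The hypotheses above concern the averaged functions $P^a\bar f$. They do not ask that trajectories driven by common random numbers approach each other.

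**Corollary 4.4.** *Let $\pi$ have a positive $C^\infty$ density on $[0,1]^d$. Let $\varphi$ be a systematic-scan Gibbs update, implemented by inverting the conditional distribution functions. For every $f\in C^{2d}$ and every initial law, the BT process has root mean squared error $O((\log n)^{3/2}/n)$.*

*Proof.* The map $\varphi$ is smooth on $[0,1]^{2d}$ by the implicit function theorem. The transition density $\prod_i\pi(y_i\mid y_{<i},x_{>i})$ is bounded below, so $\|P^a\bar f\|_\infty$ decays geometrically. It is also smooth, so $\|P^{a+1}\bar f\|_{C^{2d}}\le C\|P^a\bar f\|_\infty$. Theorem 4.2 applies. ∎

**Corollary 4.5.** *Let $P$ be the unadjusted Langevin kernel, given by $F(x,y)=x-\tau\nabla\mathsf U(x)+\sqrt{2\tau}\,y$. Suppose that $\mathsf U$ is smooth, that each of its derivatives of order at least two is bounded, and that $|x-\tau\nabla\mathsf U(x)|\le\lambda|x|+C$ with $\lambda<1$. Let $\pi$ be the invariant law of $P$, and let $f$ be smooth with polynomially bounded derivatives. Then, from every starting point, the BT process has root mean squared error $(\log n)^{O(1)}/n$.*

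The potential $\mathsf U$ may have several wells. The discretization bias in $\pi$ is that of the original algorithm.

*Proof.* Iterating $|F(x,y)|\le\lambda|x|+C+\sqrt{2\tau}|y|$ gives the exponential moment bound. For every $q>0$, it also gives the drift condition $PV\le\lambda'V+C'\mathbf 1_{\mathsf C}$, with $V=(1+|x|)^q$, $\lambda'<1$ and $\mathsf C$ compact. The transition density is positive and continuous, so the chain is irreducible and aperiodic and compact sets are small. These properties imply the ergodicity bound in Theorem 3.5(a) [22, Theorem 16.0.1].

For $q$ large enough, we thus have $|P^a\bar f|\le M\rho^aV$. The function $P^{a+1}\bar f$ is a Gaussian convolution of $P^a\bar f$, evaluated at $x-\tau\nabla\mathsf U(x)$. Its derivatives of any fixed order therefore obey the same bound, with another constant. Since $F$ has bounded derivatives of every positive order, Theorem 4.3 applies. ∎

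### 4.3. Revisiting the Metropolis–Hastings algorithm

An accept–reject step makes $\varphi$ discontinuous. Theorem 3.5 allows this, but Theorem 4.2 does not. However, the position of the discontinuity is known by the time the acceptance variable is drawn, so it can be built into the features.

Let $\mathsf E$ be the torus, identified with $[0,1)^d$. From $x$, propose $y=x+\tau(u-\frac12)$, where $u\in[0,1]^d$ and $0<\tau\le1$. Accept if a further uniform $u'$ is smaller than $\alpha(x,y)$. We assume that $\alpha\ge\alpha_0>0$.

For the digits of $u$, use the dyadic features of $(x,u)\in[0,1]^{2d}$. For the $l$th digit $b$ of $u'$, use
$$
\psi_b=\beta_l\,\Psi(x,u),\qquad\beta_l=\Delta_b\mathbf 1\{u'<\alpha(x,y)\},\qquad\Psi(x,u)=(w_j\mathbf 1_I(x,u))_I,
$$
where $I$ runs over all boxes in dimension $2d$ and $j$ is the shape of $I$. The number $\beta_l\in[-\frac12,0]$ is an explicit function of $\alpha(x,y)$ and the first $l-1$ digits of $u'$. No additional evaluation of the target is needed.

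**Theorem 4.6.** *With these features, the following hold for every initial law.*

*(i) If $\alpha$ and $f$ are of class $C^{2d}$, the root mean squared error is $O((\log n)^2/n)$.*

*(ii) If $\alpha$ and $f$ are Lipschitz, it is $n^{-1/2-1/(2d)}(\log n)^{O(1)}$.*

Part (i) covers Barker's rule $\alpha=\pi(y)/(\pi(x)+\pi(y))$ for a smooth positive density. Part (ii) covers the Metropolis rule $\alpha=1\wedge\pi(y)/\pi(x)$ for a Lipschitz positive density.

*Proof.* The kernel dominates $\alpha_0$ times the proposal kernel. It is therefore uniformly ergodic, and $\|P^a\bar f\|_\infty$ decays geometrically. Write
$$
PH(x)=\tau^{-d}\int_{[-\tau/2,\tau/2]^d}\alpha(x,x+v)H(x+v)\,\mathrm dv+r(x)H(x),\qquad0\le r\le1-\alpha_0 .
$$
Apply a partial derivative $\partial$ of order $m\ge1$. In the integral term where all derivatives fall on $H$, integrate by parts once in $v$. This gives
$$
\|\partial PH\|_\infty\le(1-\alpha_0)\|\partial H\|_\infty+C\|H\|_{C^{m-1}} .
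$$
The bound holds for $m\le2d$ in case (i), and for $m=1$ with weak derivatives in case (ii). By induction on $m$, the functions $P^a\bar f$ decay geometrically in the $C^{2d}$ norm and the Lipschitz norm, respectively. The $H_k$ are thus uniformly bounded in that norm. So are the following functions of $(x,u)$:
$$
\Gamma=H_k(y)-H_k(x),\qquad\bar G=H_k(x)+\alpha(x,y)\Gamma .
$$

We have $G_k=H_k(x)+\mathbf 1\{u'<\alpha\}\Gamma$. Hence $\Delta_bG_k=\Delta_b\bar G$ for the digits of $u$, and Lemma 3.4 controls their contribution to (3.3).

For the $l$th digit of $u'$, we have $\Delta_bG_k=\beta_l\Gamma$. Given $(x,u)$, we have $\sum_l\mathbb E[\beta_l^2]\le1$ by (3.2). We also have $\mathbb E[\beta_l^2]\le2^{-l-1}$, since $\beta_l$ vanishes unless $\alpha$ lies in the interval specified by the previous digits. By definition, $\Gamma^{(p)}=\langle\theta,\Psi\rangle$ for some $\theta$ of norm $[\Gamma]_p$. Use this $\theta$ for $l\le L=\lceil\log_2n\rceil$, and zero for $l>L$. Then
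$$
\mathsf K(G_k,n)\le(2+\log n)\big([\bar G]_p^2+L[\Gamma]_p^2\big)+n\|\bar G-\bar G^{(p)}\|_\infty^2+n\|\Gamma-\Gamma^{(p)}\|_\infty^2+\|\Gamma\|_\infty^2 .
$$

Apply Lemma 4.1 in dimension $2d$. In case (i), letting $p\to\infty$ gives $\mathsf K(G_k,n)=O(\log^2n)$. In case (ii), choosing $p=\lceil(\log_2n)/(2d)\rceil$ gives $\mathsf K(G_k,n)\le n^{1-1/d}(\log n)^{O(1)}$. Both claims follow from Theorem 3.3. ∎

## 5. Implementation and limitations

**Remark 5.1 (finite arithmetic).** At step $t$, put $p_t=\lceil\log_2(t+1)\rceil$. Keep only the dyadic features with $\max_ij_i\le p_t$, and set $\psi_{(i,l)}=0$ for $l>p_t$. A call with the zero vector returns an independent fair sign and changes no reservoir. The remaining digits can thus be drawn as ordinary uniforms. Reservoir coordinates are generated when first needed, and step $t$ takes $O(\log^{D+1}t)$ arithmetic operations on average.

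This version is no longer time-homogeneous. However, the proofs of Proposition 3.1 and Theorem 3.3 allow the features to depend on $t$. With the vectors $\theta_b$ of Appendix A.1, the residual at step $t$ becomes $G_k-g^{(p\wedge p_t)}$. In Theorem 3.5 this affects finitely many steps for each fixed $k$ and $g$, so (1.1) still holds. In Theorem 4.2 it adds $O(\sum_t4^{-p_t})=O(1)$ to $\mathbb E[S_n^2]$, so the rate is unchanged.

**Remark 5.2 (what cannot be improved).**

1. *The order $1/n$.* Since $\bar f(Y_n)=S_n-S_{n-1}$, no sequence with marginals $\pi$ has unweighted averages with $L^2$ error $o(1/n)$, unless $f$ is almost surely constant. Theorems 4.2, 4.3 and 4.6(i) are optimal in this sense, up to logarithms.
2. *Unbounded dependence on the past.* Suppose that a sampler splits into i.i.d. cycles whose length has finite variance. The asymptotic variance of a bounded $f$ is then proportional to $\mathbb E[(\sum_{\text{cycle}}\bar f)^2]$. If this vanishes for the indicators of a countable generating algebra, the empirical measure of one cycle equals $\pi$ almost surely. Such a sampler cannot satisfy (1.1) for all bounded $f$, unless $\pi$ has finite support.
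3. *Control of the random input.* Suppose that $P$ can only be simulated, with no choice of $u$. When $P(x,\cdot)$ is an unknown Bernoulli law, $n$ calls give $n$ independent coin flips, and no estimator has mean squared error $o(1/n)$ for every such law.

The results improve the dependence on $n$ for a fixed chain. They do not shorten its burn-in or help it to find isolated modes, and slow mixing appears in the constant $A$. With the dyadic features, the constants and the arithmetic cost grow exponentially with the dimension, and the memory can grow as $n$ times a power of $\log n$. Theorem 3.3 has no explicit dependence on the dimension and allows arbitrary features. Choosing these well in high dimension, and testing the method numerically, are left open.

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 3.4

Consider one shape $j\in\{0,\dots,p\}^D$. If $j_{d+1}=\dots=j_D=0$, then $g_j$ does not depend on $u$, and $\Delta_bg_j=0$ for all $b$.

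Otherwise, let $i$ be the largest index with $j_{d+i}\ge1$, and put $b(j)=(i,j_{d+i})$. Let $j'$ be $j$ with that coordinate lowered by one. The function $g_j$ changes sign when digit $b(j)$ is flipped. Hence $g_j=\varepsilon_{b(j)}\tilde g_j$, where $\tilde g_j$ is constant on boxes of shape $j'$. These boxes involve only $x$ and digits preceding $b(j)$. Thus $\Delta_bg_j=\tilde g_j$ if $b=b(j)$, and $\Delta_bg_j=0$ otherwise.

For a fixed $b$, the map $j\mapsto j'$ is injective on $\{j:b(j)=b\}$. We may therefore give $\theta_b$ the coordinate $\tilde g_j(I')/w_{j'}$ at each box $I'$ of shape $j'$, and zero elsewhere. Then $\langle\theta_b,\psi_b\rangle=\Delta_bg^{(p)}$. Since $w_{j'}\ge w_j$, we have $\sum_b\|\theta_b\|^2\le[g]_p^2$.

The residuals in (3.3) are $\Delta_b(G-g^{(p)})$. By (3.2), they contribute at most $N\|G-g^{(p)}\|_\xi^2$. ∎

### A.2. Proof of Lemma 4.1

In one dimension, let $l\ge1$ and let $\hat I$ be a dyadic interval of length $2^{1-l}$. On its two halves,
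$$
(E_l-E_{l-1})g=\pm\frac12\int_{\hat I}\omega\,g',
$$
where $\omega$ is the tent function of height one on $\hat I$.

Now let $I$ have shape $j$. Put $\mathsf S=\{i:j_i\ge1\}$ and $|j|=\sum_ij_i$. Let $\hat I\supset I$ be the dyadic box obtained by doubling $I$ in the coordinates of $\mathsf S$. Applying the identity in each of these coordinates gives
$$
|g_j(I)|\le2^{-|\mathsf S|}\int_{\hat I}|\partial^{\mathsf S}g| .
$$

The box $\hat I$ has volume $2^{|\mathsf S|-|j|}$, and there are $2^{|j|}$ boxes of shape $j$. Hence $\sum_Ig_j(I)^2\le2^{-|j|}\|\partial^{\mathsf S}g\|_\infty^2$. The first bound follows from $\sum_{l\ge0}(l+1)(l+2)2^{-l}=16$.

Each $\hat I$ contains $2^{|\mathsf S|}$ boxes of shape $j$, so $\sum_I|g_j(I)|\le\|\partial^{\mathsf S}g\|_{L^1}$. There are $(p+1)^D$ shapes, and each has $w_j^{-2}\le(p+2)^{2D}$. This gives the second bound.

For Lipschitz $g$, the uniform estimate holds because $g^{(p)}$ is an average over cubes of side $2^{-p}$. The functions $g_j$ are orthogonal, and $\sum_Ig_j(I)^2=2^{|j|}\|g_j\|_{L^2}^2$. The shapes with $\max_ij_i=q\ge1$ satisfy $|j|\le qD$. Their components sum to $g^{(q)}-g^{(q-1)}$, whose $L^2$ norm is at most $B2^{1-q}$. Therefore
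$$
[g]_p^2\le(p+2)^{2D}\sum_{q=0}^p4B^22^{q(D-2)},
$$
which proves the last bound. ∎
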